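# ON THE POLYNOMIAL ZEROS OF HIGH DEGREE OF THE 3-j AND 6-j COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Let $J$ be the sum of the angular momenta in a 3-j or 6-j coefficient, let $n$ be its degree, and fix $\varepsilon>0$. All but finitely many vanishing 3-j coefficients with $n\ge\varepsilon J$ are shown to have, after a Regge symmetry, magnetic quantum numbers smaller than $\varepsilon J$ in modulus. Only finitely many 6-j coefficients with $n\ge\varepsilon J$ vanish.

## INTRODUCTION

The 3-j and 6-j coefficients are non-zero multiples of alternating sums of $n+1$ terms. When such a sum vanishes, one speaks of a polynomial zero of degree $n$. Biedenharn and Louck¹ describe the early tables of these zeros and the attempts to explain them. The zeros of degree 1 have been parametrized completely²˒³, and infinite families of degree 2 come from Pell's equation⁴˒⁵. Srinivasa Rao and Rajeswari⁶ expressed the zeros of every degree through the parameters of ${}_3F_2(1)$ and ${}_4F_3(1)$ series, subject to a Diophantine constraint that becomes more complicated as $n$ grows.

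Knowledge of zeros of high degree comes mainly from tables and special families. Raynal observed that most such zeros of the 3-j coefficient with $J\le240$ can be written with small magnetic quantum numbers, and this led to their classification by recurrence order⁷. Pain⁸ reviews this work, together with the criterion of Bryant and Jahn that excludes a zero when $J+1$ is prime. For the 6-j coefficient there are the Ponzano–Regge formula, proved by Roberts⁹, and complete asymptotic expansions along rays¹⁰. These do not by themselves exclude zeros, since their main term oscillates.

Here we prove an asymptotic form of Raynal's observation, and a finiteness theorem for the 6-j coefficient.

**Theorem 1.** *Let $\varepsilon>0$. With finitely many exceptions, every polynomial zero of the 3-j coefficient with $n\ge\varepsilon J$ is carried by one of the 72 Regge symmetries to a coefficient with $|m_1|,|m_2|,|m_3|<\varepsilon J$.*

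**Theorem 2.** *Let $\varepsilon>0$. The 6-j coefficient has only finitely many polynomial zeros with $n\ge\varepsilon J$.*

For example, if $X$ is large in terms of $\varepsilon$, no admissible 6-j coefficient with all six arguments in $[X,(2-\varepsilon)X]$ vanishes. Some restriction on $n$ is needed, because of the zeros of degree 1 and 2. Finiteness fails for the 3-j coefficient, which vanishes when $m_1=m_2=m_3=0$ and $J$ is odd.

The proof bounds from below the height of the ratio of two contiguous sums. A zero would make this height grow very slowly along a nearby rational ray. Slow growth forces a closed form expression on the ray, and the prime factors of the sums rule this out.

Several tools are adapted from other subjects. Partial fractions, and the counting of primes by step functions, are used as in irrationality proofs for zeta values¹¹˒¹². The zigzag in Proposition 1, and the idea that its gaps govern congruences, come from work on hypergeometric supercongruences¹³˒¹⁴. Proposition 3 adapts Pólya's method for integer-valued functions¹⁵; other height gaps for recurrence sequences were studied by Bell, Nguyen and Zannier¹⁶.

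## THE COEFFICIENTS AND THEIR HEIGHTS

Up to a non-zero factor⁶, the 3-j coefficient is

$$\sum_z(-1)^z\Big\{\prod_{i=1}^3(z-\alpha_i)!\prod_{j=1}^3(\beta_j-z)!\Big\}^{-1},\tag{1}$$

where

$$\alpha=(j_1-j_3+m_2,\ j_2-j_3-m_1,\ 0),\qquad \beta=(j_1-m_1,\ j_2+m_2,\ j_1+j_2-j_3).$$

Here $J=\sum\beta_j-\sum\alpha_i$. Likewise the 6-j coefficient is a non-zero multiple of

$$\sum_z(-1)^z(z+1)!\Big\{\prod_{i=1}^4(z-\alpha_i)!\prod_{j=1}^3(\beta_j-z)!\Big\}^{-1},\tag{2}$$

where the $\alpha_i$ are the sums over its four triads and the $\beta_j$ are the sums over pairs of its columns. Here $\sum\alpha_i=\sum\beta_j=2J$, and we put $\beta_0=0$.

We call these the cases $r=3$ and $r=4$. Let $u=(\alpha;\beta)$ range over the real vector space defined by $\alpha_3=0$ or by $\sum\alpha_i=\sum\beta_j$, respectively. The numbers

$$R_{ij}=\beta_j-\alpha_i\qquad(1\le i\le r,\ 1\le j\le3)$$

are, in some arrangement, the entries of the Regge or Bargmann–Shelepin array, and $n=\min R_{ij}$. The *basic forms* are the $R_{ij}$, together with $J$ if $r=3$ and the four $\alpha_i$ if $r=4$.

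Let $\mathcal C$ be the open cone on which all $R_{ij}>0$. Every basic form is positive there. For $r=3$, let $\mathcal P$ be the set on which $\alpha_i+\beta_{\pi(i)}$ is independent of $i$ for some permutation $\pi$. For $r=4$, let $\mathcal P$ be empty.

For an integer point $u$ define the rational function

$$\omega_u(x)=\frac{\prod_j\Gamma(x-\beta_j)}{\prod_i\Gamma(x-\alpha_i+1)}=\prod_{z\in\mathbb Z}(x-z)^{o(z)},\qquad o(z)=\#\{i:z<\alpha_i\}-\#\{j:z\le\beta_j\},\tag{3}$$

where $j=0$ is included if $r=4$. Its degree is $-J-3$ if $r=3$ and $-4$ if $r=4$.

For a rational function $f$, let $F(f)$ and $G(f)$ be the sums, over its poles $z$, of the coefficients of $(x-z)^{-3}$ and $(x-z)^{-2}$. The pair $Y(f)=(F(f),G(f))$ is unchanged by translation of $x$. Put

$$L=1,\quad \rho=J!\,\omega_u\quad(r=3);\qquad L=x,\quad\rho=x\,\omega_u\quad(r=4).$$

Let $Z(u)$ be the matrix with rows $Y(\rho)$ and $Y(x\rho)$, and let $y(u)$ be its first column. For $u\in\mathcal C$ the entries of $y(u)$ are integer combinations of multinomial coefficients, and $y(u)\ne0$ by (5) below.

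We use the maximum norm. For a non-zero $y\in\mathbb Q^2$, the height $h(y)$ is the logarithm of the norm of a primitive integer vector proportional to $y$. Write $h(u)=h(y(u))$. The sum (1) is $\pm F(\rho)/J!$, and the sum (2) is $\pm F((x+1)\rho)$. Hence

$$h(u)=0\quad\text{at every polynomial zero.}\tag{4}$$

We shall deduce Theorems 1 and 2 from the following statement.

**Theorem 3.** *Let $u$ run through a sequence of integer points with $|u|\to\infty$ and $u/|u|\to\lambda\in\mathcal C\setminus\mathcal P$. Then $\liminf h(u)/|u|>0$.*

## CONTIGUOUS RELATIONS

For $r=3$, a *step* $u\to u'$ raises $\alpha_1$ or $\alpha_2$ by one, or lowers some $\beta_j$ by one. For $r=4$, a step raises one $\alpha_i$ and one $\beta_j$ ($j\ge1$) by one. The steps generate the lattice of integer points. Put $I_X=\operatorname{diag}(1,1/X)$.

**Lemma 1.** *(i) At integer points of $\mathcal C$,*

$$\det Z(u)=\pm\frac{(J!)^3}{\prod R_{ij}!}\quad(r=3),\qquad \det Z(u)=\pm\frac{\prod\alpha_i!}{\prod R_{ij}!}\quad(r=4).\tag{5}$$

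*(ii) If $u\to u'$ is a step, $X$ is large and $u/X$ lies in a fixed compact subset of $\mathcal C$, then $I_XZ(u')Z(u)^{-1}I_X^{-1}$ and its inverse are bounded.*

*(iii) Let $\mu\in\mathcal C$ be an integer point and $Z_k=I_kZ(k\mu)$. Then $Z_{k+1}=M(k)Z_k$ for large $k$, where $M\in GL_2(\mathbb Q(k))$ is regular and invertible at $\infty$ and on $\mathbb C\setminus\mathbb Q$. There are $S\in GL_2(\mathbb Q(k))$ and $\sigma\in\mathbb Q(k)^\times$ with*

$$M(k)S(k)=\sigma(k)\,S(k+1)\,M(-k-1)^{\mathsf T}.\tag{6}$$

*Proof.* Put $A=\prod(x-\alpha_i)$ and $B=\prod(x-\beta_j)$, both of degree $r$. Then $Q=B-A$ has degree at most 2. Translation by one carries $A\omega_u$ to $B\omega_u$, so $Y(Q\omega_u)=0$. Thus $P\mapsto Y(P\omega_u)$ is defined on the space $V_u$ of polynomials of degree at most 2 modulo scalar multiples of $Q$.

When the basic forms are non-zero, $V_u$ has the basis $L,xL$. Indeed, $Q$ has leading coefficient $-J$ if $r=3$, and $Q(0)=-\prod\alpha_i$ if $r=4$.

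Each step gives an identity $(x-c)\omega_u=l'\omega_{u'}$. For $r=3$, $c$ is the parameter being changed and $l'=1$. For $r=4$, $c=\alpha_i$ and $l'=x-\beta_j-1$.

The matrix expressing $x-c$ and $x(x-c)$ in the basis $L,xL$ has denominator $J$ or $Q(0)$, and determinant $-Q(c)/J$ or $Q(c)/Q(0)$, respectively. At a root $c$ of $AB$, the value $Q(c)$ is a product of basic forms up to sign. Therefore

$$(x-c)P\longmapsto l'P\qquad(\deg P\le1)\tag{7}$$

is an isomorphism $V_u\to V_{u'}$ when the basic forms at $u$ and $u'$ are non-zero.

It follows that $Z(u')$ is obtained from $Z(u)$ by a matrix rational in $u$. The denominators of this matrix and of its inverse are products of basic forms at $u$ and $u'$. Since $Q$ is homogeneous in $(x,u)$, the conjugate of this matrix by $I_X$ has a finite invertible limit as $X\to\infty$ with $u/X$ tending to a point of $\mathcal C$. Once (i) is known, this proves (ii) and the first assertion of (iii).

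The determinants just computed show that a step multiplies both sides of (5) by the same non-zero factor, up to sign. For $r=4$ this remains true when some $R_{i'j'}$ vanish, provided the $\alpha$'s are positive, row $i$ of $R$ is positive at $u$, and column $j$ is positive at $u'$.

Let $u_0=(0,0,0;1,1,1)$ or $(3,3,3,3;4,4,4)$. Direct calculation gives, respectively,

$$Z(u_0)=6\begin{pmatrix}0&-6\\1&-3\end{pmatrix},\qquad Z(u_0)=\begin{pmatrix}18&-75\\78&-253\end{pmatrix},$$

with determinants $6^3$ and $6^4$, as required. Every integer point $u\in\mathcal C$ is joined to $u+u_0$ by permitted steps or their inverses. For $r=3$, raise each $\beta_j$. For $r=4$, take twelve steps in which $i$ and $j$ both advance cyclically. For large $N$, the points $u+Nu_0$ and $(N+1)u_0$ are joined inside $\mathcal C$. This proves (i).

For (6), suppose the basic forms of $u$ are non-zero, and pair $V_u$ with $V_{-u}$ by

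$$\langle f,g\rangle=\sum_{B(z)=0}\operatorname*{Res}_{x=z}\frac{f(x)g(-x)}{A(x)B(x)}.$$

If $r=3$, at least one representative is to have degree at most 1. The pairing is well defined because $Q/AB=1/A-1/B$. If $f$ is orthogonal to $V_{-u}$, then $f/A$ is constant modulo $B$, so $f$ is a multiple of $Q$. Hence the pairing is non-degenerate.

If $u\to u'$ is a step, so is $-u'\to-u$, and the two maps (7) preserve the pairing up to sign. For $r=4$, both integrands are $\pm P(x)\tilde P(-x)$ divided by $AB/\{(x-\alpha_i)(x-\beta_j)\}$. For $r=3$ the divisor is $AB/(x-c)$.

Finally, the transition matrix from $u$ to $u+\mu$, as a rational function of $u$, does not depend on the steps chosen: it equals $Z(u+\mu)Z(u)^{-1}$ on a Zariski dense set. So the transition from $-(k+1)\mu$ to $-k\mu$ is given by $M(-k-1)$. Taking for $S(k)$ the matrix of the pairing at $k\mu$, in the bases $L,\pm xL/k$, gives (6). ∎

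## PRIME FACTORS OF CONTIGUOUS SUMS

The hyperplanes on which a basic form is an integer will be called *walls*. They divide $\mathcal C$ into bounded open *chambers*. A prime $p$ is *good* for $u$ if every basic form of $u$ is at distance more than 10 from $p\mathbb Z$.

Put $\kappa=\lfloor J/p\rfloor$ if $r=3$, and $\kappa=0$ if $r=4$. Let $\Lambda_p(u)$ be the $\mathbb Z_p$-module spanned by

$$\big(p^{-3}F(f),\,p^{-2}G(f)\big),\qquad f=L\omega_u,\ xL\omega_u.$$

The next result describes this module by data that do not depend on $p$.

**Proposition 1.** *For each chamber $\Omega$ there are integers $d_1\le d_2$ and a primitive vector $v=(v_1,v_2)\in\mathbb Z^2$ such that*

$$\Lambda_p(u)=p^{d_1}\mathbb Z_p\,v+p^{d_2}\mathbb Z_p^2\tag{8}$$

*whenever $u/p\in\Omega$ and $p$ is good for $u$ and large in terms of $\Omega$. Moreover $|d_i+\kappa|\le4$, and*

$$d_1+d_2=-5-\sum_{i,j}\lfloor R_{ij}/p\rfloor+\begin{cases}\kappa&(r=3),\\ \sum_i\lfloor\alpha_i/p\rfloor&(r=4).\end{cases}\tag{9}$$

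*Proof.* *The zigzag.* For $s\in\mathbb Z$ put

$$\chi_s(\xi)=\prod_{k\in\mathbb Z}(\xi-k)^{o(s+pk)},\qquad e(s)=\deg\chi_s=\sum_i\Big(\Big\lceil\frac{\alpha_i-s}p\Big\rceil-1\Big)-\sum_j\Big\lfloor\frac{\beta_j-s}p\Big\rfloor,$$

with $j=0$ included if $r=4$. Then $\chi_{s+p}(\xi)=\chi_s(\xi+1)$. To pass from $\chi_{s-1}$ to $\chi_s$, one divides by a monic linear factor for each $\alpha_i\equiv s$, and multiplies by one for each $\beta_j\equiv s-1\pmod p$. These never happen together, as $p$ is good.

Thus $e$ makes $r$ unit rises in a period. To a rise from $d$ to $d+1$ we attach the *label* $d$. Evaluating $e$ at the $\beta_j$, and taking simultaneous rises in succession, shows that the labels have sum

$$-\sum_{i,j}\lfloor(\beta_j-\alpha_i)/p\rfloor-r(r+1)/2,$$

again including $j=0$ if $r=4$.

The sum of $e$ over a period is $\deg\omega_u$. For $r=3$ the mean of $e$ therefore lies strictly between $-\kappa-1$ and $-\kappa$, so $-\kappa-1$ is a label. For $r=4$ the sum is $-4$, while a *valley* (the stretch between a fall and an immediately following rise) has length more than 10. So $e$ takes both signs, and $-1$ and $0$ are labels.

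Delete one label $-\kappa-1$, and for $r=4$ also one label $0$. Call the remaining two $d_1\le d_2$. They satisfy (9) and the stated bound.

*Spaces depending only on the chamber.* Let $W$ be a period of $p$ consecutive integers starting at a maximum of $e$. For $d<\max e$, let $U_d$ be the $\mathbb Q$-span of the functions $\xi^k\chi_s$, with $s\in W$ and $k\ge0$, that have degree at most $d$.

Each $\chi_s$ occurring here is a polynomial multiple of the function belonging to a valley in $W$. The order of each point $\alpha_i+pk$ relative to each point $\beta_j+pk'$ is determined by $\Omega$. So are the peaks, the valleys and their functions. After fixing the peak at which $W$ starts, $U_d$ therefore depends only on $\Omega$.

On a stretch where $e\le d$, the functions $\xi^{d-e(s)}\chi_s$ agree modulo $U_{d-1}$. Every maximal such stretch ends in a rise labelled $d$. Hence $\dim U_d$ is at most the number of labels not exceeding $d$.

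Let $\tau_d$ denote the coefficient of $\xi^d$ in the expansion at infinity. For $D\le d_2$, define $K_D\subset U_{D-1}$ by the conditions

$$\tau_{D-1}=0\quad\text{if }D\ge-\kappa;\qquad \tau_{-1}=0\quad\text{if }r=4\text{ and }D\ge1.\tag{10}$$

There is one condition for each deleted label less than $D$. The conditions are independent, since $U_{D-1}$ contains functions of every degree from $-\kappa-1$ to $D-1$. Thus

$$\dim K_D\le\#\{i:d_i<D\}.\tag{11}$$

*The congruences.* Let $f=P\omega_u$ with $P=L$ or $xL$, and write

$$P(s+\eta)\prod_{z\not\equiv s}(s+\eta-z)^{o(z)}=\sum_{k\ge0}c_{s,k}\eta^k\in\mathbb Z_p[[\eta]].$$

The sum of $f(s+p\xi)$ over $s\in W$ then has the expansion

$$T=\sum_{s\in W}\sum_{k\ge0}c_{s,k}\,p^{e(s)+k}\,\xi^k\chi_s(\xi).\tag{12}$$

The poles of the $\chi_s$ are integers bounded in terms of $\Omega$. For large $p$, the functionals $F$, $G$, $\tau_d$ therefore take $p$-integral values on every $\xi^k\chi_s$, and we apply them to (12) term by term. Comparing Laurent coefficients at integer points gives

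$$Y(T)=\big(p^{-3}F(f),\,p^{-2}G(f)\big),\qquad \tau_{-1}(T)=p^{-1}\sum\operatorname{Res}f=0.$$

We claim also that

$$\tau_d(T)\in p^{d+1}\mathbb Z_p\qquad(-\kappa-1\le d<d_2).\tag{13}$$

Modulo $p$, the number $p^{-d}\tau_d(T)$ equals $\sum_sc_{s,d-e(s)}$. This is the coefficient of $\eta^d$ in the expansion at $0$ of

$$\sum_{s\in\mathbb F_p}\bar f(s+\eta),$$

where $\bar f$ is the reduction of $f$.

This sum is invariant under $\eta\mapsto\eta+1$ and has poles only in $\mathbb F_p$. Since $\sum_ss^i=0$ for $0\le i<p-1$, it vanishes at infinity to order at least $p-1-\deg f>(\kappa+1)p$. It is therefore a linear combination of the functions $(\eta^p-\eta)^{-k}$, with $k\ge\kappa+2$ and $k$ bounded in terms of $\Omega$. These equal $(-\eta)^{-k}(1+O(\eta^{p-1}))$, which proves (13) for large $p$.

Now let $D\le d_2$. The terms of (12) of degree at least $D$ contribute elements of $p^D\mathbb Z_p$ to all our functionals. The other terms sum to an element of $U_{D-1}\otimes\mathbb Q_p$ that satisfies (10) modulo $p^D$. Correcting it by $p^D\mathbb Z_p$-multiples of fixed elements dual to the conditions (10), we obtain, for large $p$,

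$$\Lambda_p(u)\subset Y(K_D)\otimes\mathbb Q_p+p^D\mathbb Z_p^2.\tag{14}$$

By (11), $K_{d_1}=0$, and $Y(K_{d_2})$ lies on the line through some primitive $v\in\mathbb Z^2$. Taking $D=d_1$ and $D=d_2$ in (14) shows that the left side of (8) is contained in the right side. By (5) and (9) their determinants have the same valuation, so they are equal. ∎

The proof gives a rule for computing $v$:

> **(R)** If $d_1+d_2\ge2D-1$ and $\chi\in K_D$ has $Y(\chi)\ne0$, then $d_1<D\le d_2$ and $v$ is proportional to $Y(\chi)$.

Indeed, $d_2\ge D$, so (11) gives $d_1<D$ and $K_D=\mathbb Q\chi$. Then (8) and (14) show that $\det(v,Y(\chi))$ vanishes modulo every large prime.

Let $g(u)$ be the greatest common divisor of the entries of $y(u)$, so that

$$h(u)=\log|y(u)|-\log g(u).\tag{15}$$

Under the hypotheses of Proposition 1, $\operatorname{ord}_p g(u)$ equals $\kappa+3+d_1$ if $v_1\ne0$, and $\kappa+3+d_2$ otherwise. Call this number $\nu$. It is a bounded function on $\mathcal C$, defined off the walls and constant on chambers.

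**Proposition 2.** *If $X\to\infty$ and $u/X\to\lambda\in\mathcal C$, then*

$$\frac{\log g(u)}X\longrightarrow\mathcal N(\lambda)=\int_0^\infty\nu(\lambda/t)\,dt.$$

*On a compact subset of $\mathcal C$, the inequality $|\lambda-\lambda'|\le\delta\le\frac12$ implies $\mathcal N(\lambda)-\mathcal N(\lambda')=O(\delta\log(1/\delta))$.*

*Proof.* At each pole, the leading Laurent coefficient of $\rho$ is, up to sign, a quotient of boundedly many factorials. Their arguments are $O(X)$, and the sums of the arguments above and below differ by $O(1)$. By Legendre's formula its valuation is $O(\log X/\log p)$. The same holds for (5).

The next Laurent coefficient is the leading one multiplied by a sum of reciprocals of integers of size $O(X)$. So the entries in the second column of $Z(u)$ have valuation at least $-O(\log X/\log p)$. Expanding $\det Z(u)$ gives

$$\operatorname{ord}_pg(u)\cdot\log p=O(\log X)$$

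for all $p$. It also gives $\operatorname{ord}_pg(u)=0$ when $p/X$ is large, so $\nu$ vanishes near the origin.

The primes $p\le\eta X$ thus contribute $O(\eta X)$ to $\log g(u)$, for any fixed $\eta>0$. For $t\ge\eta$ the point $\lambda/t$ meets only finitely many walls. Proposition 1 and the prime number theorem now give the limit.

For the last assertion, the range $t\le\delta$ contributes $O(\delta)$. For $t>\delta$, a wall separating $\lambda/t$ from $\lambda'/t$ has a basic form equal to a positive integer $k=O(1/\delta)$. It separates them on an interval of length $O(\delta/k)$. Summing over $k$ completes the proof. ∎

## A GAP FOR THE GROWTH OF THE HEIGHT

We use Pituk's form¹⁷ of Perron's theorem. If $y_{k+1}=M(k)y_k$, the matrices $M(k)$ converge to $M(\infty)$, and no $y_k$ is zero, then $\lim|y_k|^{1/k}$ exists and is the modulus of an eigenvalue of $M(\infty)$.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $M\in GL_2(\mathbb Q(k))$ be regular and invertible at $\infty$, and let non-zero $y_k\in\mathbb Q^2$ satisfy $y_{k+1}=M(k)y_k$ for large $k$. If $\limsup h(y_k)/k<c_0$, then there are an integer $K\ge1$ and a non-zero $w\in\mathbb Q[k]^2$ such that $y_{Kk}$ is proportional to $w(k)$ for all large $k$.*

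*Proof.* Let $\varrho=\lim|y_k|^{1/k}>0$. Clearing denominators in the recurrence gives a linear differential system for $\sum y_kz^k$, with polynomial coefficients and polynomial right side. Its highest power of $z\,d/dz$ has coefficient $I-zM(\infty)$. Consequently $\Psi(x)=\sum y_kx^{-k-1}$ continues analytically outside the set $E$ formed by the segments from $0$ to the eigenvalues of $M(\infty)$, cut off at $|x|=\varrho$.

Let $m$ be a large integer, to be fixed absolutely. The eigenvalues are real or complex conjugate. So there is a $K$, bounded in terms of $m$ alone, for which their $K$th powers have arguments at most $1/m$ in modulus. Put $\zeta=(x/\varrho)^K$ and $\tilde y_k=\varrho^{-Kk}y_{Kk}$. The $N$th forward difference is

$$\Delta^N\tilde y_k=\frac1{2\pi i}\oint\zeta^k(\zeta-1)^N\Psi(x)\,dx.$$

On $E$ we have $|\zeta|\le1$ and $|\zeta-1|\le1-|\zeta|+1/m$. Hence $|\zeta|^a|\zeta-1|\le2/m$ there for $m\le a\le m+5$. Using a fixed contour close to $E$, we get

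$$\Delta^N\tilde y_k=O\big((3/m)^N\big)\qquad(mN\le k\le(m+5)N).$$

By Newton's formula, for $0\le i\le5N$ the vector $\tilde y_{mN+i}$ differs from a polynomial in $i$ of degree less than $N$ by $O(2^{5N}(3/m)^N)$.

Form the matrix with rows indexed by $0\le i\le5N$ whose $4N$ columns are the components of

$$\binom il\,\tilde y_{mN+i},\qquad0\le l<2N.$$

Its entries are at most $2^{5N}e^{o(N)}$. Replacing $\tilde y$ by the approximating polynomial gives a matrix of rank at most $3N$. So in the expansion by columns of a minor of order $4N$, every non-zero term contains at least $N$ columns of errors. For large $N$ the minor is therefore at most $(C/m)^{N^2}$ in modulus, with $C$ absolute. Fix $m$ so that $C/m<e^{-4}$.

On the other hand, the row with $k=mN+i$ is an integer row multiplied by $|\tilde y_k|e^{-h(y_{Kk})}$. Choose $c_0$ so that $c_0K(m+5)\le\frac12$ for every permitted $K$. This multiplier is then at least $e^{-N}$ for large $N$, and a non-zero minor would be at least $e^{-4N^2}$ in modulus. Hence all minors of order $4N$ vanish.

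There is thus a non-zero $w\in\mathbb Q[k]^2$, of degree less than $2N$, with $\det(w(k),y_{Kk})=0$ at these $5N+1$ points. Let $M_K(k)$ be the transition matrix from $y_{Kk}$ to $y_{K(k+1)}$. The function

$$\det\big(w(k+1),M_K(k)w(k)\big)$$

has at least $5N$ zeros and a numerator of degree at most $4N+O(1)$. For large $N$ it vanishes identically.

At some point of the range $w(k)\ne0$. After removing the common factor of the components of $w$, proportionality to $y_{Kk}$ propagates from that point to all larger $k$. ∎

## ABSENCE OF CLOSED FORM EXPRESSIONS

**Lemma 2.** *Let $\mu\in\mathcal C\setminus\mathcal P$ be an integer point. The ray through $\mu$ meets a chamber with $d_2-d_1\ne1$. It also meets a chamber with $d_1<d_2$ and $v_1v_2\ne0$.*

*Proof.* Take $u=k\mu$ with $k$ large. When $p$ is said to lie *just below* a quantity, their ratio is to lie in a fixed short interval below 1, close enough to 1 that no further wall is crossed. The functions $\chi_s$ below may be translated so that $s\in W$. This affects neither $Y$ nor their leading terms at infinity.

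*The 3-j coefficient.* For $p$ just below $J$, (9) gives $d_1+d_2=-4$, so $d_2-d_1\ne1$.

Relabelling or translating the parameters does not change $\Lambda_p$. So we may assume $\alpha_3\le\alpha_2\le\alpha_1<\beta_1\le\beta_2\le\beta_3$, and then $R_{ij}$ is non-decreasing in both indices. We shall use

$$J=R_{32}+R_{23}+R_{11}=R_{31}+R_{22}+R_{13},\qquad R_{33}<R_{32}+R_{23},\qquad R_{33}<R_{31}+R_{13}.\tag{16}$$

Since $\mu\notin\mathcal P$, the equalities $R_{32}=R_{23}$ and $R_{31}=R_{13}$ do not both hold. The reflection $(\alpha;\beta)\mapsto(-\beta;-\alpha)$ transposes $R$ and replaces $\omega_u(x)$ by $\pm\omega_u(-x)$, which changes only signs in $v$. We may therefore assume one of the following cases, in which $c_j=\#\{i:R_{ij}>p\}$.

| Case | $p$ just below | $\kappa$ | $(c_1,c_2,c_3)$ |
|---|---|---|---|
| $R_{32}>R_{23}$ | $\min(R_{32},J/2)$ | 2 | $(1,1,1)$ or $(0,1,1)$ |
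| $R_{32}=R_{23}$, $R_{31}>\max(R_{13},R_{22})$ | $R_{31}$ | 2 | $(1,1,2)$ |
| $R_{32}=R_{23}$, $R_{22}\ge R_{31}>R_{13}$ | $\min(R_{31},J/3)$ | 3 | $(2,2,2)$ or $(1,2,2)$ |

The entries follow from these consequences of (16):

- In the first case, $R_{23}<J/2$, $J<3R_{32}$ and $R_{33}<\min(2R_{32},J)$.
- In the second, $2R_{31}<J<3R_{31}$ and $R_{33}<2R_{31}$.
- In the third, $3R_{13}<J<4R_{31}$ and $R_{33}<\min(2R_{31},2J/3)$.

In all cases $R_{13}<p$, $R_{33}<2p$ and $\kappa=c_2+1$. Hence

$$\chi_{\beta_1}=\xi^{-3}(\xi+1)^{-c_1},\qquad d_1+d_2=-4-c_1-c_3.$$

If $c_1=c_2$, apply (R) to $\chi_{\beta_1}$ with $D=-2-c_2$. Here $D<-\kappa$, so (10) imposes no condition.

If $c_1=c_2-1$, then $\beta_1<\beta_2$ and $\chi_{\beta_2}=\xi^{-2}(\xi+1)^{-c_2}$. Apply (R) to $\chi_{\beta_1}-\chi_{\beta_2}$ with $D=-1-c_2$. The leading terms cancel, so (10) holds.

In either event $d_1<d_2$, and $v$ is proportional to $Y(\xi^{-3}(\xi+1)^{-c_2})$. This is $(1,-1)$ for $c_2=1$ and $(1,-3)$ for $c_2=2$.

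*The 6-j coefficient.* Order the parameters so that $\alpha_1\ge\dots\ge\alpha_4$. Each $\alpha_i$ is the sum of any three entries of $R$ taken from the other three rows and from distinct columns. Hence every $R_{ij}<\alpha_3$. Also $\sum\alpha_i=\sum\beta_j>3\alpha_1$ gives $\alpha_1<2\alpha_3$.

Take $p$ just below $\alpha_3$. By (9), $d_1+d_2$ is $-2$ or $-1$. We have $0<\alpha_1-p<\alpha_4$, $\alpha_1-2p<0$ and $\alpha_1+p>\max\beta_j$. Therefore

$$\chi_{\alpha_1}=(\xi+1)\,\xi^{-3}.$$

Rule (R) with $D=-1$ gives $v=\pm(1,1)$ and $d_1\le-2$, whence $d_2\ge0$. This chamber has both required properties. ∎

**Proposition 4.** *Let $\mu\in\mathcal C\setminus\mathcal P$ be an integer point. There is no non-zero polynomial vector over $\mathbb Q$ to which $y(k\mu)$ is proportional for all large $k$.*

*Proof.* Suppose there is. The first column of $Z_k$ is then $f_kw(k)$, where $w\in\mathbb Q[k]^2$ has coprime components, and

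$$M(k)w(k)=\varphi(k)w(k+1)$$

for some $\varphi\in\mathbb Q(k)$. By Lemma 1(iii), all zeros and poles of $\varphi$ and of $\psi=\varphi^2/\det M$ are rational. The numbers $b_k=f_k^2/\det Z_k$ satisfy $b_{k+1}=\psi(k)b_k$.

We construct a second solution of the same kind. Put

$$w^*(k)=S(k)\begin{pmatrix}0&1\\-1&0\end{pmatrix}w(-k).$$

By (6), $M(k)w^*(k)=\varphi^*(k)w^*(k+1)$, where $\varphi^*(k)=\sigma(k)\det M(-k-1)/\varphi(-k-1)$. Taking determinants in (6) gives

$$\frac{\varphi^*(k)^2}{\det M(k)}=\frac{\det S(k)}{\det S(k+1)}\cdot\frac1{\psi(-k-1)}.$$

Suppose first that $w^*$ is proportional to $w$ over $\mathbb Q(k)$. Then

$$\psi(k)\psi(-k-1)=a(k+1)/a(k)\quad\text{for some }a\in\mathbb Q(k)^\times.\tag{17}$$

Write $\psi(k)=c\prod_\gamma(k+\gamma)^{e_\gamma}$, and let $N$ be a common denominator of the $\gamma$. By Lemma 2 we can choose an irrational $\theta>0$ with $\theta\mu$ in a chamber where $d_2-d_1\ne1$. For a large prime $p\equiv\pm1\pmod N$ and $k=\lfloor\theta p\rfloor$, counting the multiples of $p$ in the product for $b_k$ gives

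$$\operatorname{ord}_pb_k=\sum_\gamma e_\gamma\,\#\big((\pm\gamma+\mathbb Z)\cap(0,\theta)\big).$$

The zeros and poles of the right side of (17) cancel in each class modulo $\mathbb Z$. So the values for the two signs are negatives of each other. But Proposition 1 shows that, for all large $p$, this valuation equals one fixed number, $1-(d_2-d_1)$ or $1+(d_2-d_1)$, which is not zero. Both residue classes contain infinitely many primes, so this is a contradiction.

Thus $w$ and $w^*$ are independent. The recurrence has a rational solution $f_k^*w^*(k)$. After scaling, it is the second column of $Z_k$ minus a constant rational multiple $c^*$ of the first.

Now choose an irrational $\theta$ with $\theta\mu$ in a chamber where $d_1<d_2$ and $v_1v_2\ne0$. For each large $p$ there is a $k=\theta p+O(1)$ for which the matrix $(w(k),w^*(k))$ lies in $GL_2(\mathbb Z_p)$, since only boundedly many residues are excluded. In the coordinates $(F,G-c^*F)$, the rows of $Z_k$ then span $f_k\mathbb Z_p\times f_k^*\mathbb Z_p$.

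It follows that the change of coordinates $(x_1,x_2)\mapsto(x_1,x_2-pc^*x_1)$ makes $\Lambda_p(k\mu)$ a product of two fractional ideals. This change is the identity modulo $p$. By (8), the reduction of $p^{-d_1}\Lambda_p(k\mu)$ is the line through $v$, so this line must be a coordinate axis. For large $p$ this contradicts $v_1v_2\ne0$. ∎

## ZEROS OF HIGH DEGREE

*Proof of Theorem 3.* Let $\mu\in\mathcal C\setminus\mathcal P$ be an integer point. By (15), Proposition 2 and Pituk's theorem, $h(k\mu)/k$ has a limit. The factor $I_k$ changes heights by at most $\log k$. If the limit were less than $c_0$, Proposition 3 would therefore contradict Proposition 4 for $K\mu$. Hence

$$\lim_{k\to\infty}h(k\mu)/k\ge c_0.\tag{18}$$

Suppose that $h(u)=o(X)$ along a subsequence, where $X=|u|$. Let $P$ be a large integer. By Dirichlet's approximation theorem there are an integer $q$ with $1\le q\le P^6$ and an integer point $\mu$ with

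$$|\mu-q\lambda|=O(1/P).$$

Here and below the implied constants depend only on $\lambda$. Since $\mathcal C\setminus\mathcal P$ is an open cone, it contains $\mu$ when $P$ is large.

Keep $P$, $q$ and $\mu$ fixed, and put $k=\lfloor X/q\rfloor$. The points $u$ and $k\mu$ are joined by $O(k/P)+o(k)$ steps or inverse steps, along a path whose quotient by $X$ stays in a fixed compact neighbourhood of $\lambda$ in $\mathcal C$. Lemma 1(ii) gives

$$\log|y(k\mu)|-\log|y(u)|=O(k/P)+o(k).$$

Proposition 2 gives

$$\log g(k\mu)-\log g(u)=X\{\mathcal N(\mu/q)-\mathcal N(\lambda)\}+o(X)=O\Big(\frac{k\log(qP)}P\Big)+o(k).$$

By (15), and since $q\le P^6$, the limit in (18) is $O(P^{-1}\log P)$. This is less than $c_0$ for large $P$, a contradiction. ∎

*Proof of Theorems 1 and 2.* Take any infinite sequence of distinct zeros with $n\ge\varepsilon J$. Then $|u|$ is comparable with $J$ and tends to infinity. Along a subsequence, $u/|u|$ tends to a point $\lambda\in\mathcal C$. By (4) and Theorem 3, $\lambda\in\mathcal P$.

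For the 3-j coefficient, permutations of the $\beta_j$ are among the 72 symmetries and preserve $J$. After one such permutation, $\lambda\in\mathcal P$ means that along the subsequence

$$-2m_1=\alpha_2+\beta_1-\beta_3=o(J),\qquad 2m_2=\alpha_1+\beta_2-\beta_3=o(J).$$

Since $m_3=-m_1-m_2$, the sequence cannot consist of exceptions to Theorem 1.

For the 6-j coefficient $\mathcal P$ is empty, so no such sequence exists. This proves Theorem 2. ∎

To conclude, the degree of a zero of the 6-j coefficient is $o(J)$ as $J\to\infty$. The same holds for zeros of the 3-j coefficient whose directions stay away from the Regge images of $m_1=m_2=m_3=0$. The argument passes to limits and gives no explicit bound for the exceptions. It also leaves open whether the 6-j coefficient has zeros of arbitrarily large degree.
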